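\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bJ}{\boldsymbol{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\artanh}{artanh}

\title{The Exact Sample Threshold for Structure Learning\\ in Inverse Ising Problems on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of samples needed for perfect recovery of an Ising network is determined, including its leading constant, in the teacher-student scenario on a random $c$-regular graph with $N$ spins and coupling strength $K$. For ferromagnetic teachers with $c\ge10$, at every temperature, recovery has a sharp threshold at
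\[
M^*=\frac{2\log N}{-\log(1-\Theta^2/2)} .
\]
Here $\Theta=\tanh K$ up to the critical point, and $\Theta$ is an explicit function of the cavity field beyond it. With fewer than $(1-\epsilon)M^*$ samples, every estimator fails with probability tending to one. With more than $(1+\epsilon)M^*$ samples, a polynomial-time estimator succeeds: it projects the strongly regularized ridge estimate onto the set of regular networks. Model mismatch therefore costs nothing to leading order, even in the ordered phase. The threshold is smallest exactly at the critical temperature, and its constant grows as $e^{4(c-1)K}$ at low temperature. The same formula holds for couplings of random sign, throughout the paramagnetic phase when $c\ge26$. The lower bound holds for all $c\ge3$. No replica or cavity assumption is made.
\end{abstract}

\section{Introduction}
In the inverse Ising problem one reconstructs a network of couplings from snapshots of the spins \cite{NZB}. A basic question is how many snapshots this takes. For bounded degree and fixed coupling strength the answer is of order $\log N$, where $N$ is the number of spins. Lower bounds of this order were given in \cite{SW}, and efficient algorithms in \cite{RWL,Bresler,VMLC}. The constants in these results are far apart. For degree $c$ and large coupling strength $K$, the lower bound of \cite{SW} grows roughly as $e^{cK}$ and the upper bound of \cite{VMLC} as $e^{6cK}$.

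Statistical mechanics aims at exact answers for typical teachers \cite{BRO,Abbara}. Meng, Obuchi and Kabashima \cite{MOK} asked whether a mismatched student, who uses linear regression, can recover a sparse network perfectly. With the replica method they found that a two-stage ridge estimator does so from $M=\alpha N$ samples for any $\alpha>0$. Their analysis assumes a paramagnetic teacher and an ansatz for the cavity fields, and they named the removal of these assumptions as an open direction. For the Lasso, they later predicted the typical sample complexity \cite{MOK21} and proved an $\mathcal O(\log N)$ bound \cite{MOK23}, again in the paramagnetic phase. At low temperature, Bento and Montanari \cite{BM} showed that correlation thresholding and $\ell_1$-regularized logistic regression fail on random regular (RR) graphs. These works do not determine how many samples the best student needs, or how much a linear student loses.

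We answer both questions for RR teachers. We find an explicit constant $a^*$ such that perfect recovery from $M=a\log N$ samples is impossible for $a<a^*$. For $a>a^*$ it is achieved in polynomial time, by maximizing a linear function of the empirical correlations. For the ferromagnet with $c\ge10$ this holds at every temperature, including the critical one. For the teacher with random signs studied in \cite{MOK}, it holds in the paramagnetic phase whenever $\tanh K\le1/5$, which is the whole phase if $c\ge26$. The quality of inference across the ordering transition has been studied for particular estimators \cite{Ngam}. Our formula shows that, for the optimal student, the easiest temperature is exactly the critical one.

To our knowledge, no sharp constant was previously known for Ising structure learning on bounded-degree graphs with loops. For trees, the error exponent of the Chow--Liu estimator is known \cite{Tan}. The closest results concern hidden structures with independent observations. Recovery of a planted Hamiltonian cycle, regular factor or other sparse graph from independent edge weights is studied in \cite{Bagaria,SZ,HL}, and we borrow the use of alternating cycles from that literature. Our exponent has the form of the cycle mutual information that Cullina, Mittal and Kiyavash \cite{CMK} found for database alignment. In the Ising problem all edge weights come from the same spins, nearby non-edges carry signal, and there may be long-range order. The main work is to control these effects uniformly over the graph.

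Section \ref{sec:problem} defines the teachers and the estimators. Section \ref{sec:analysis} introduces $a^*$ and states two results on the teacher's Gibbs measure. Section \ref{sec:learning} gives the threshold, and Section \ref{sec:summary} discusses what remains open. All proofs of theorems are in the appendices.

\section{Inverse Ising Problem}\label{sec:problem}
The spins $\bs\in\{\pm1\}^N$ have the distribution
\begin{equation}
P_{\rm Ising}(\bs|\bJ)=\frac1{Z(\bJ)}\exp\Big(\sum_{i<j}J_{ij}s_is_j\Big).
\end{equation}
The student observes $M$ independent snapshots $\bs^{(1)},\dots,\bs^{(M)}$. Their empirical correlations are $\hat C_{ij}=M^{-1}\sum_\mu s_i^{(\mu)}s_j^{(\mu)}$.

\subsection{Problem Setup: Teacher-Student Scenario}
Fix $c\ge3$ and $K>0$, and put $\theta=\tanh K$. Let $G$ be a uniformly random simple $c$-regular graph on $N$ vertices, with $cN$ even. The teacher couplings are $J^*_{e}=\varepsilon_eK$ on the edges $e$ of $G$, and zero elsewhere. We consider two teachers.
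\begin{itemize}
\item[(F)] \emph{Ferromagnet.} All $\varepsilon_e=1$, and $K$ is arbitrary.
\item[(S)] \emph{Random signs.} The $\varepsilon_e=\pm1$ are independent and uniform, and the paramagnetic condition $(c-1)\theta^2<1$ holds.
\end{itemize}
Perfect recovery means that the student outputs $G$, so that Precision and Recall both equal one. We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''. Logarithms are natural.

\subsection{Two Estimators}
Let $\mathcal J$ be the set of coupling matrices that the teacher can produce. The teacher is uniform on $\mathcal J$.

\subsubsection{Maximum Likelihood Estimator}
The probability of finding $\bJ^*$ is maximized by
\begin{equation}\label{eq:ML}
\hat\bJ^{ML}=\underset{\bJ\in\mathcal J}{\arg\max}\Big\{\sum_{i<j}J_{ij}\hat C_{ij}-\log Z(\bJ)\Big\}.
\end{equation}
We use this estimator only to prove the lower bound.

\subsubsection{Projected Linear Estimator}
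Regress each spin linearly on the others with an $\ell_2$ penalty, as in \cite{MOK}. As the penalty tends to infinity, the coefficients become proportional to $\hat C_{ij}$. In place of pruning them by a threshold, we take the nearest matrix in $\mathcal J$. All matrices in $\mathcal J$ have the same Euclidean norm, so this gives
\begin{equation}\label{eq:lin}
\hat\bJ^{\rm lin}=\underset{\bJ\in\mathcal J}{\arg\max}\sum_{i<j}J_{ij}\hat C_{ij}.
\end{equation}
Its graph is a maximum-weight $c$-regular subgraph of the complete graph, with weights $\hat C_{ij}$ for (F) and $|\hat C_{ij}|$ for (S). This is a weighted matching problem and can be solved in polynomial time \cite{Schrijver}. The graph is computed from $c$ and the data, without knowledge of $K$.

\section{Statistical Mechanical Analysis}\label{sec:analysis}

\subsection{Equation of State}
The cavity bias $u$ and the cavity field $h$ satisfy
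\begin{equation}\label{eq:EOS}
\tanh u=\theta\tanh h,\qquad h=(c-1)u.
\end{equation}
For (F) we take the largest solution. It is positive exactly when $K>K_c=\artanh\frac1{c-1}$. For (S) we take $u=0$. The Bethe distribution of a positive edge, and its marginal, are
\begin{equation}
P(s,s')\propto e^{Kss'+h(s+s')},\qquad \pi(s)\propto e^{cus}.
\end{equation}
Let $T$ be the $2\times2$ matrix with entries $\sqrt{P(s,s')}$. It is positive definite and $\Tr T^2=1$. We write its eigenvalues as $z$ and $zt$, where $0<t<1$ and $z^2(1+t^2)=1$. Define
\begin{equation}
\Theta=2\det T=\frac{2t}{1+t^2}=\frac{e^{2K}-1}{1+e^{2K}\cosh 2h}.
\end{equation}
When $u>0$, (\ref{eq:EOS}) gives $e^{2K}=\sinh(h+u)/\sinh(h-u)$. Hence
\begin{equation}\label{eq:Theta}
\Theta=\begin{cases}\tanh K,&u=0,\\[1mm]
\dfrac{\sinh u}{\sinh((c-1)u)\,\cosh(cu)},&u>0.\end{cases}
\end{equation}
The threshold constant is
\begin{equation}\label{eq:astar}
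a^*=\frac{2}{-\log\Tr T^4}=\frac{2}{-\log(1-\Theta^2/2)}.
\end{equation}
It has a simple origin. Two distant edges $xy$ and $x'y'$ can be replaced by $xy'$ and $x'y$ without changing any degree. There are about $N^2$ such switches, and under the Bethe distribution the data favor each one with probability about $(\Tr T^4)^M$.

\subsection{The Cavity Ansatz Holds Uniformly}
Put $W(s,s')=\sqrt{P(s,s')/(\pi(s)\pi(s'))}$. For a pair $e=ij$ with sign $\varepsilon_e$, put $W_e(\bs)=W(s_i,\varepsilon_es_j)$. For a subgraph $U$ of $G$, the cavity ansatz predicts the distribution
\begin{equation}\label{eq:nu}
\nu_U(\bs)\propto\prod_{i\in V(U)}\pi(s_i)\prod_{e\in E(U)}W_e(\bs)^2 .
\end{equation}
This is the Ising model on $U$ with field $(c-\deg_Ui)\,u$ at vertex $i$. Different components of $U$ are independent under $\nu_U$. In a tree component, each vertex has marginal $\pi$ and each positive edge has marginal $P$.

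\begin{theorem}\label{thm:local}
Consider either teacher with $c\ge3$. Fix an integer $k$ and a sufficiently small $\delta>0$. W.h.p.\ over the teacher, there is a function $\omega:\{\pm1\}^N\to\{\pm1\}$ such that the aligned snapshot $\tilde\bs=\omega(\bs)\bs$ has the following property. For every set $S$ of at most $k$ vertices, there is a subgraph $U$ of $G$ such that
\begin{enumerate}
\item[(i)] $U$ contains $S$ and all edges of $G$ within $S$;
\item[(ii)] $U$ has at most $\delta\log N$ edges, and at most one cycle in each component;
\item[(iii)] the law of $\tilde\bs_S$ is within total variation distance $\delta$ of the marginal of $\nu_U$ on $S$.
\end{enumerate}
If $u=0$, one can take $\omega=1$.
\end{theorem}

Appendix \ref{app:local} contains the proof. For the ferromagnet, the local limit around a typical vertex is due to Montanari, Mossel and Sly \cite{MMS}. Perfect recovery is decided by the worst few edges, so we need a statement about all sets $S$ at once. The alignment leaves $\hat C$ unchanged and is used only in the analysis.

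\subsection{Effect of Short Loops}
An \emph{alternating trail} of a graph $U$ is a sequence of vertices $x_0,x_1,\dots,x_{2j}$ such that the $e_i=x_{2i-2}x_{2i-1}$ are distinct edges of $U$ and the $f_i=x_{2i-1}x_{2i}$ are distinct non-edges. Vertices may repeat. For (S), each $f_i$ also carries a sign. Exchanging the $e_i$ for the $f_i$ has the Chernoff factor
\begin{equation}\label{eq:B}
B=\E_{\nu_U}\prod_{i=1}^j\frac{W_{f_i}}{W_{e_i}} .
\end{equation}
Away from loops, each step of the trail contributes about $z^2=(1+t^2)^{-1}$. Loops can increase $B$, because a non-edge that closes a short loop is correlated. Write $\rk H$ for the number of independent cycles of a graph $H$, and consider the condition
\begin{equation}\label{eq:C}
u=0\ \text{ and }\ \theta\le1/5,\qquad\text{or}\qquad\text{the teacher is (F) and }c\ge10. \tag{C}
\end{equation}

\begin{theorem}\label{thm:loop}
Assume \eqref{eq:C}. Let $U$ have at most one cycle in each component, and consider an alternating trail in which at most one $e_i$ lies on a cycle of $U$. If $H=U\cup\{f_1,\dots,f_j\}$ is connected and $\rk H\le2$, then
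\begin{equation}
B\le z^{2j}\,(1+0.9\,t^2).
\end{equation}
\end{theorem}

Appendix \ref{app:loop} contains the proof. The theorem says that two loops together gain less than one step of the trail costs. We shall never need to follow a trail beyond its second loop.

\section{Structure Learning and the Sharp Threshold}\label{sec:learning}
In the next two theorems, probabilities refer to both the teacher and the data.

\begin{theorem}\label{thm:lower}
Consider either teacher with $c\ge3$. If $M\le a\log N$ for a constant $a<a^*$, then every estimator fails to recover $G$ w.h.p., even if it knows $c$ and $K$.
\end{theorem}

Appendix \ref{app:lower} contains the proof. It shows that w.h.p.\ some switch of two distant edges increases the likelihood.

\begin{theorem}\label{thm:upper}
Consider either teacher with $c\ge3$, and assume \eqref{eq:C}. If $M\ge a\log N$ for a constant $a>a^*$, then w.h.p.\ $\bJ^*$ is the unique maximizer in (\ref{eq:lin}).
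\end{theorem}

Appendix \ref{app:upper} contains the proof. Under \eqref{eq:C}, the two theorems give a sharp threshold at $M^*=a^*\log N$. Dropping $\log Z$ from (\ref{eq:ML}) does not move the threshold, and neither does the restriction to polynomial time. For example, the teacher with $c=3$ and $K=0.2$ simulated in \cite{MOK} satisfies \eqref{eq:C} and has $a^*\approx101.7$.

In the ordered phase all pairs of spins are correlated. The projection is unaffected by this, because adding terms of the form $v_i+v_j$ to the weights $\hat C_{ij}$ changes the objective in (\ref{eq:lin}) by the same amount for every regular graph.

\begin{corollary}
For the ferromagnet with $c\ge10$, the threshold constant is strictly decreasing in $K$ on $(0,K_c]$ and strictly increasing on $[K_c,\infty)$. Moreover,
\[
a^*\sim\frac4{K^2}\ \ (K\to0),\qquad
a^*(K_c)=\frac{2}{-\log\big(1-\frac1{2(c-1)^2}\big)},\qquad
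a^*\sim e^{4(c-1)K}\ \ (K\to\infty).
\]
\end{corollary}

Indeed, $a^*$ is decreasing in $\Theta$. Above $K_c$, the bias $u$ increases continuously from zero, and the second line of (\ref{eq:Theta}) decreases from $1/(c-1)$. The limits follow from $a^*\sim4/\Theta^2$ as $\Theta\to0$, together with $u-K\to0$ and $\Theta\sim2e^{-2(c-1)K}$ as $K\to\infty$.

\section{Summary and Discussion}\label{sec:summary}
We determined the sample threshold for perfect recovery of RR Ising networks and showed that a projected linear estimator attains it. For ferromagnets of degree at least ten, the result needs neither a paramagnetic assumption nor an ansatz for the cavity fields.

For smaller degrees the lower bound still holds, but we have proved the matching upper bound only under \eqref{eq:C}. Some restriction is necessary. For $c=3$ and $K=K_c$, formula (\ref{eq:astar}) gives $14.98$, whereas switches along paths of three edges prevent recovery up to $a=15.49$; see the end of Appendix \ref{app:lower}. We do not know whether the formula holds at all temperatures for $4\le c\le9$.

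The student here knows that the network is regular, and the constant depends on this knowledge. Irregular teachers such as the Erd\H os--R\'enyi graph are not covered. Neither is the spin-glass phase of (S), where we have no analogue of Theorem \ref{thm:local}.

\appendix
\section*{Appendices}
We use the following standard properties of the RR graph \cite{Bollobas,HLW,LS}.
\begin{itemize}
\item[(G1)] For every $\epsilon>0$ there is $\eta>0$ such that w.h.p.\ every set of $n\le\eta N$ vertices spans at most $(1+\epsilon)n$ edges.
\item[(G2)] W.h.p.\ the edge expansion of $G$ is bounded below by a positive constant.
\item[(G3)] If $\delta$ is small, then w.h.p.\ every connected subgraph with at most $\delta\log N$ edges has at most one cycle.
\item[(G4)] The expected number of cycles of length $\ell$ is $\mathcal O((c-1)^\ell)$, uniformly for $\ell\le\log^2N$.
\end{itemize}
Call a vertex \emph{exceptional} if it is within distance $\delta\log N$ of a cycle of length at most $\delta\log N$. A ball of radius $\delta\log N$ has $N^{\mathcal O(\delta)}$ vertices. By (G4), there are w.h.p.\ only $N^{\mathcal O(\delta)}$ exceptional vertices. In Theorem \ref{thm:local}, a non-exceptional vertex of $S$ lies in a tree component of $U$, and vertices at distance greater than $\delta\log N$ lie in different components.

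\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\subsection*{Construction of $U$}
Let $U^{+R}$ consist of $U$ and all edges of $G$ with an endpoint at distance less than $R$ from $V(U)$. Call $U$ \emph{$R$-isolated} if $U^{+R}$ is obtained by attaching disjoint trees to $U$, one at each vertex. If $U$ is not $R$-isolated, breadth-first search from $V(U)$ finds at most $2R$ edges whose addition lowers $|V(U)|-|E(U)|$.

Choose radii $R_0<\dots<R_k$ with $ck+2\sum_iR_i\le\delta\log N$. Start from the subgraph induced by $S$. At stage $i=0,1,\dots$, stop if $U$ is $R_i$-isolated, and otherwise enlarge it as above. The quantity $|V(U)|-|E(U)|$ starts at no more than $k$, and it stays nonnegative by (G3). Hence we stop at some stage $i\le k$. The resulting $U$ satisfies (i) and (ii), is $R_i$-isolated, and has
\begin{equation}\label{eq:size}
|E(U)|\le|V(U)|\le k+2(R_0+\dots+R_{i-1}).
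\end{equation}
It remains to choose the radii so that (iii) holds. Write $s_A=\prod_{i\in A}s_i$.

\subsection*{The ferromagnet}
We claim that for every $n$ and $\delta'>0$ there is a constant $R_*$ such that w.h.p.
\begin{equation}\label{eq:even}
\big|\langle s_A\rangle_G-\E_{\nu_U}s_A\big|\le\delta'
\end{equation}
for all $R_*$-isolated $U$ with at most $n$ vertices and all $A\subset V(U)$ of even size.

Take $R_*=R+R'$, where first $R$ and then $R'$ will be chosen large. Call the vertices at distance $R$ from $U$ \emph{leaves}. By Griffiths' inequality, $\langle s_A\rangle_G$ is at most the correlation on $U^{+R}$ with all leaves fixed to $+1$. As $R\to\infty$, the bias sent to $U$ by each branch of an attached tree then decreases to the largest solution $u$ of (\ref{eq:EOS}). This proves the upper bound on $\langle s_A\rangle_G$. If $u=0$, the lower bound is Griffiths' inequality again.

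Suppose now that $(c-1)\theta>1$. We use three facts about the random-cluster representation \cite{Grimmett}.
\begin{itemize}
\item The correlation $\langle s_A\rangle_G$ is the probability of the increasing event that every cluster contains an even number of points of $A$.
\item Its conditional probability, given the edges outside $U^{+R}$, is increasing in the connections that those edges create.
\item The random-cluster measure dominates independent percolation with parameter $p/(2-p)=\theta$, where $p=1-e^{-2K}$.
\end{itemize}
For a lower bound we may therefore replace the outside edges by $\theta$-percolation.

Fix $\theta'\in(\frac1{c-1},\theta)$, and obtain $\theta$-percolation by adding edges independently to $\theta'$-percolation. Call a leaf \emph{good} if a $\theta'$-open path descends $R'$ further levels from it. Leaves are good independently, each with probability at least the survival probability $\zeta>0$ of a supercritical branching process.

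We show that the good leaves are connected to each other outside $U^{+R}$, using the exploration and sprinkling arguments of \cite{KS,ABS}. Explore the outside $\theta'$-cluster of a leaf, testing every edge that touches it. If the cluster has exactly $m\le\eta N$ vertices, then by (G1) at least $(c-1-\epsilon)m-|E(U^{+R})|$ edges are tested and at most $(1+\epsilon)m$ are open. For small $\epsilon$ and $m\ge R'$, with $R'$ large, this has probability exponentially small in $m$. So, except with a probability that vanishes as $R'\to\infty$, every good leaf has a cluster of more than $\eta N$ vertices. By (G2) and Menger's theorem, any two such clusters are joined by $\Omega(N)$ edge-disjoint paths of bounded length that avoid the edges of $U^{+R}$. The added edges open one of these paths with probability $1-e^{-\Omega(N)}$. All these estimates are uniform in $U$.

Up to an arbitrarily small error, $\langle s_A\rangle_G$ is thus at least the average correlation on $U^{+R}$ when each leaf is fixed to $+1$ with probability $\zeta$ and is otherwise free. A fixed leaf sends the bias $K\ge u$. Hence the bias sent from height $\ell$ is at least $uY_\ell$, where $Y_0$ is Bernoulli$(\zeta)$ and
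\[
Y_{\ell+1}=F(\bar Y_\ell),\qquad F(y)=u^{-1}\artanh(\theta\tanh(hy)).
\]
Here $\bar Y_\ell$ is the mean of $c-1$ independent copies of $Y_\ell$. We have $F(0)=0$, $F(1)=1$, and $F(y)>y$ on $(0,1)$. So $\E Y_\ell$ increases, and $\E[F(\bar Y_\ell)-\bar Y_\ell]\to0$. It follows that, with probability tending to one, the $c-1\ge2$ independent copies are all near $0$ or all near $1$. Since $\E Y_\ell\ge\zeta$, this forces $Y_\ell\to1$ in probability. This proves (\ref{eq:even}).

Even correlations determine a distribution up to a global spin flip. Choose the constants $R_i$ successively, using (\ref{eq:size}) and (\ref{eq:even}). The law of $\bs_{V(U)}$ is then within $\delta/2$ of the flip-symmetrization of $\nu_U$. If $u=0$, we are done.

If $u>0$, fix a set $D$ of non-exceptional vertices at mutual distances greater than $\delta\log N$. Let $|D|$ be an odd constant so large that a sum of $|D|$ independent spins of law $\pi$ is negative with probability at most $\delta/2$. Put $\omega(\bs)=\operatorname{sign}\sum_{i\in D}s_i$, and apply the construction to $S\cup D$, with $k+|D|$ in place of $k$. The map $\bs\mapsto\omega(\bs)\bs$ is invariant under a global flip, and under $\nu_U$ it is the identity with probability at least $1-\delta/2$. This gives (iii).

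\subsection*{Random signs}
We use the high-temperature expansion, as in \cite{ALR}. Take $R_i=\lfloor\delta_i\log N\rfloor$ with constants $0<\delta_0\ll\dots\ll\delta_k\ll\delta$. Let $R$ be the radius at which the construction stops. Note that $U$ does not depend on the signs.

For an edge set $F$, let $\partial F$ be its set of odd-degree vertices and let $\varepsilon_F=\prod_{e\in F}\varepsilon_e$. The law of $\bs_{V(U)}$ is proportional to $\nu_U\Phi$, where
\[
\Phi(\bs)=\sum_{A\subset V(U)}Z_As_A>0,\qquad Z_A=\sum_{F\subset E(G)\setminus E(U),\ \partial F=A}\varepsilon_F\theta^{|F|}.
\]
Let $\bar Z=\sum_{F\subset E(G),\,\partial F=\emptyset}\varepsilon_F\theta^{|F|}$. Fix $\theta_1>\theta$ with $(c-1)\theta_1^2<1$, and put $\tau=\theta/\theta_1<1$. We prove two statements:
\begin{enumerate}
\item[(a)] $1/\bar Z$ is bounded in probability;
\item[(b)] w.h.p.\ $|Z_A|\le\tau^{R/2}$ for all $S$ and all nonempty $A\subset V(U)$.
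\end{enumerate}
These suffice. Indeed, $\bar Z$ is the uniform average of $\Phi\prod_{ij\in E(U)}(1+\theta\varepsilon_{ij}s_is_j)$, so $\max\Phi\ge2^{-|E(U)|}\bar Z$. By (b), $\max\Phi-\min\Phi\le2^{|V(U)|+1}\tau^{R/2}$. If the ratios $\delta_{i+1}/\delta_i$ are large, (\ref{eq:size}) shows that $\Phi$ is constant up to a factor $1+o(1)$.

Put $Y_A=\sum_{F\subset E(G),\,\partial F=A}\theta_1^{2|F|}$ and $Y=Y_\emptyset$. The ratio $Y_A/Y$ is a ferromagnetic correlation, so $Y_A\le Y$. Also $\log Y\le\sum_C\theta_1^{2|C|}$, where the sum is over the cycles of $G$. This sum is bounded in probability: use (G4) for lengths $\ell\le\log^2N$, and the trivial bound $cN(c-1)^\ell$ on the number of longer cycles. In particular $Y\le\log N$ w.h.p. From now on, expectations are over the signs.

\emph{Proof of (a).} Fix $\ell$. W.h.p.\ the cycles of length at most $\ell$ are disjoint. Put $\bar Z_\ell=\prod_{|C|\le\ell}(1+\varepsilon_C\theta^{|C|})$. Every term of $\bar Z-\bar Z_\ell$ has more than $\ell$ edges, so $\E(\bar Z-\bar Z_\ell)^2\le\tau^{2\ell}Y$. Moreover $\log\bar Z_\ell=\sum_{|C|\le\ell}\varepsilon_C\theta^{|C|}+\mathcal O(Y)$, and the sum has variance at most $Y$. Thus $\log\bar Z_\ell$ is bounded in probability, uniformly in $\ell$. Taking $\ell$ large proves (a).

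\emph{Proof of (b).} There are polynomially many pairs $(S,A)$. It suffices to show that each fails with probability smaller than any prescribed power of $N$. The terms of $Z_A$ with $|F|>L\log N$ have total second moment at most $Y\tau^{2L\log N}$. For a large constant $L$, Chebyshev's inequality disposes of them.

Let $Z'$ be the sum of the remaining terms. Each of their sets $F$ contains $|A|/2$ edge-disjoint paths between points of $A$. By isolation, each path has length at least $R$. So $|F|\ge R$, and we may assume $|A|=\mathcal O(1)$. For a fixed integer $p$, only tuples $(F_1,\dots,F_{2p})$ that use every edge an even number of times contribute to $\E Z'^{2p}$. If $\Gamma=\bigcup_iF_i$, then $\sum_i|F_i|\ge\max(2pR,2|\Gamma|)$. Therefore
\begin{equation}\label{eq:moment}
\E Z'^{2p}\le\tau^{2pR}\sum_{(F_1,\dots,F_{2p})}\theta_1^{2|\Gamma|}.
\end{equation}
The graph $\Gamma$ has $\mathcal O(\log N)$ edges, and all its leaves are in $A$. By (G1), it has $o(\log N)$ vertices of degree at least three. Every component that misses $A$ contains a cycle, so by (G4) there are $o(\log N)$ components. Hence $\rk\Gamma=o(\log N)$. A given $\Gamma$ therefore comes from at most $2^{2p\rk\Gamma}=N^{o(1)}$ tuples.

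To sum over $\Gamma$, reveal the disjoint sets $F_i'=F_i\setminus\bigcup_{l<i}F_l$ in order. We have $\partial F_1'=A$. For $i>1$, every vertex of $\partial F_i'$ has already been revealed, and it either belongs to $A$ or has degree at least three in $\Gamma$. So $\partial F_i'$ is a subset of size $o(\log N)$ of a known set of size $\mathcal O(\log N)$. This leaves $N^{o(1)}$ choices. For each choice, the sum of $\theta_1^{2|F_i'|}$ is at most $Y$.

The sum in (\ref{eq:moment}) is thus $N^{o(1)}$. Markov's inequality gives $\Pr(|Z'|>\tau^{R/2}/2)\le\tau^{pR}N^{o(1)}$. Since $R\ge\lfloor\delta_0\log N\rfloor$, taking $p$ large proves (b). \qed

\section{Proof of Theorem \ref{thm:loop}}\label{app:loop}
Let $\E_\pi$ denote expectation over independent spins of law $\pi$. By (\ref{eq:nu}) and (\ref{eq:B}),
\begin{equation}\label{eq:ratio}
B=\frac{\E_\pi\big[\prod_{e\in\text{trail}}W_e\prod_{e\in E(H)\setminus\text{trail}}W_e^2\big]}{\E_\pi\big[\prod_{e\in E(U)}W_e^2\big]} .
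\end{equation}
Since $\rk H\le2$, at most three nonempty edge sets of $H$ have all degrees even. If there are three, their sizes have an even sum. So at most two of them are triangles.

\subsection*{The case $u=0$}
Here \eqref{eq:C} implies $\theta\le1/5$. We have $W_{ij}=z(1+\varepsilon_{ij}ts_is_j)$, $W_{ij}^2=1+\varepsilon_{ij}\theta s_is_j$, and $\theta/2\le t\le\theta$. Remove the factor $z^{2j}$, and expand the numerator and denominator of (\ref{eq:ratio}) over even edge sets $F$.

If $F$ contains some $f_i$, it appears only in the numerator, with absolute weight at most $t\theta^{|F|-1}$. Otherwise $F$ contains at most one $e_i$, and its two weights differ by at most $(\theta-t)\theta^{|F|-1}\le t\theta^{|F|-1}$. The denominator is at least $(1-\theta^3)^2$. Hence
\[
z^{-2j}B\le1+\frac{t(2\theta^2+\theta^3)}{(1-\theta^3)^2}\le1+t^2\,\frac{4\theta+2\theta^2}{(1-\theta^3)^2}\le1+0.9\,t^2 .
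\]

\subsection*{The case $u>0$: parameters}
Now $c\ge10$. Put $\Lambda=e^{cu}$ and $\gamma=\sinh u/\sinh h\le1/9$. Define the standardized spin $\phi$ by $\phi(-1)=\Lambda$ and $\phi(1)=-1/\Lambda$. It satisfies
\begin{equation}\label{eq:phi}
\E_\pi\phi=0,\qquad\E_\pi\phi^2=1,\qquad|\E_\pi\phi^d|\le\Lambda^{d-2}\ \ (d\ge2),\qquad\phi^2=1+\kappa\phi,
\end{equation}
with $\kappa=\Lambda-1/\Lambda$. We write $\phi'$ for $\phi(s')$. Then $W^2=1+\rho\phi\phi'$, where
\[
\rho=\tfrac12\big[\tanh(h+K)-\tanh(h-K)\big]=\gamma\,\frac{\cosh u}{\cosh h}.
\]
From $\Theta=\gamma/\cosh(cu)\le1/9$ we get $t\le0.056$ and $\Theta/2\le t\le0.502\,\Theta$. In particular $t\le\rho\le1/9$ and $\Lambda t\le1.004\,\gamma$.

The function $x^{-2}\log\cosh x$ decreases and $x^{-1}\log\cosh x$ increases. So $\cosh(cu)\le(\cosh h)^{100/81}$ and $\cosh u\le(\cosh h)^{1/9}$. It follows that
\begin{equation}\label{eq:par1}
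\frac{\rho^2}{t}\le2\gamma\,\frac{\cosh(cu)\cosh^2u}{\cosh^2h}\le\frac29,\qquad
\frac{\rho^3}{t^2}\le4\gamma\,\frac{\cosh^2(cu)\cosh^3u}{\cosh^3h}\le\frac49 .
\end{equation}
Since $\Lambda\le2e^u\cosh h$, we also have
\begin{equation}\label{eq:par2}
\Lambda\rho\le\frac{e^u\sinh2u}{\sinh h}\le\frac{\sinh4u}{\sinh h}\le\frac49 .
\end{equation}

As an operator on $L^2(\pi)$, $W$ has eigenvalues $z$ and $zt$. Write its orthonormal eigenfunctions as $\psi_1=b_0+b_1\phi>0$ and $\psi_2=-b_1+b_0\phi$. Averaging $W^2$ over $s'$ gives $z^2(\psi_1^2+t^2\psi_2^2)=1$. With $y=-b_1/b_0$, the coefficient of $\phi$ in this identity gives
\[
2y(1-t^2)=\kappa(y^2+t^2).
\]
Thus $y>0$, and $\psi_1>0$ gives $\kappa y<1$. Substituting this bound yields $y\le\Lambda t^2/(1-2t^2)$, and hence $\kappa y\le0.013$. Substituting once more yields $|b_1|\le y\le0.505\,\Lambda t^2$. Therefore
\begin{equation}\label{eq:par3}
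b_1^2\le0.0033\,t^2,\qquad\xi:=\Lambda|b_1|\le0.0063 .
\end{equation}

\subsection*{The case $u>0$: expansion}
We expand (\ref{eq:ratio}) in the manner of the loop series \cite{CC}. A leaf of $H$ other than $x_0$ or $x_{2j}$ is attached by an edge outside the trail, and averaging over it gives $1$. Remove such leaves repeatedly. Call $x_0$, $x_{2j}$ and the remaining vertices of degree at least three \emph{nodes}. The nodes cut the graph into \emph{chains}. Every vertex other than $x_0$ and $x_{2j}$ meets an even number of trail edges, so each chain lies entirely in the trail or entirely outside it.

There are at most two leaves and $\rk H\le2$, so $\sum_{v:\deg v\ge3}(\deg v-2)\le4$. Consequently there are at most $6$ nodes, $7$ chains and $14$ chain ends. At most $17$ pairs of chain ends share a node.

Average over the interior of each chain. A chain of length $n$ outside the trail gives $1+\rho^n\phi\phi'$. A chain of length $n$ in the trail gives $z^n$ times
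\[
\psi_1\psi_1'+t^n\psi_2\psi_2'=(b_0^2+t^nb_1^2)+b_0b_1(1-t^n)(\phi+\phi')+b_1^2\phi\phi'+t^nb_0^2\phi\phi' .
\]
In absolute value, these coefficients are at most those of $(1+|b_1|\phi)(1+|b_1|\phi')+t^n\phi\phi'$.

Now multiply out. Call a chain \emph{occupied} if it contributes $\rho^n\phi\phi'$ or $t^n\phi\phi'$, and call a factor $|b_1|\phi$ at a chain end a \emph{stub}. Each term factorizes over \emph{clusters}, that is, connected components of the occupied chains together with their stubs. A node carrying only stubs is also a cluster. By (\ref{eq:phi}), a cluster vanishes unless each of its vertices carries at least two factors $\phi$. Otherwise, a cluster with $v$ vertices, $e$ edges of which $e'$ are in the trail, and $m$ stubs has absolute value at most
\[
w=t^{e'}\rho^{e-e'}\Lambda^{2(e-v)}\xi^m .
\]
The numerator of (\ref{eq:ratio}) is therefore at most $z^{2j}\prod(1+w)$, where the product is over all nonvanishing clusters. The denominator is $\prod_C(1+\rho^{|C|})$ over the cycles of $U$. It cancels the clusters that are cycles with no stubs and no trail edges, and its other factors exceed $1$. Three classes of clusters remain.

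\emph{Clusters without stubs.} Such a cluster has no leaves. It is a cycle, or the unique connected leafless subgraph of rank two, which has at least five edges. It contains a trail edge, because each component of $U$ has at most one cycle. By (\ref{eq:par1}) and (\ref{eq:par2}), the total weight is at most
\[
t\rho^2\,(2+\rho+\Lambda^2\rho^2)\le\tfrac29\cdot2.31\,t^2\le0.52\,t^2 .
\]

\emph{Clusters with a cycle and a stub.} Choose the leafless core, then the other occupied chains, then a nonempty set of stubs. The total weight is at most
\[
\rho^3(2+\rho+\Lambda^2\rho^2)(1+\rho)^7\big[(1+\xi)^{14}-1\big]\le\tfrac49\cdot2.31\cdot2.1\cdot0.093\,t^2\le0.21\,t^2 .
\]

\emph{Trees.} A tree needs $m\ge2$ stubs, and its weight is at most $\rho^eb_1^2\xi^{m-2}$. If $m=2$, it is a single node or a path with a stub at each end. Two nodes are joined by at most four paths, and at most one of these has length one. By (\ref{eq:par3}), the total weight is at most
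\[
b_1^2\Big[17+\tbinom{14}2(\rho+3\rho^2)+\tbinom{14}3\xi(1+\xi)^{11}(1+\rho)^7\Big]\le36\,b_1^2\le0.12\,t^2 .
\]
Altogether, $z^{-2j}B\le\exp(0.85\,t^2)\le1+0.9\,t^2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Constants in $\mathcal O(\delta)$ depend only on $c$, $K$ and $a$. The number $\delta$ is chosen last.

\subsection*{The signs}
For (S), put $a_0=-2/\log(1-\theta^2)$, so that $a_0<a^*$. If $M\ge a\log N$ with $a>a_0$, then w.h.p.
\begin{equation}\label{eq:signs}
\varepsilon_e\hat C_e>0\quad\text{for all edges $e$ of $G$}.
\end{equation}
To see this, apply Theorem \ref{thm:local} to the endpoints of $e=ij$. If they lie in a tree component, then $\varepsilon_e\langle s_is_j\rangle=\theta+\mathcal O(\delta)$. Chernoff's bound gives a failure probability of at most $(\sqrt{1-\theta^2}+\mathcal O(\delta))^M=o(1/N)$. There are only $N^{\mathcal O(\delta)}$ other edges. For these, $\varepsilon_e\langle s_is_j\rangle\ge\theta-\theta^2-\mathcal O(\delta)$, and Hoeffding's bound suffices.

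Additional samples can be discarded, so we may take $M=\lfloor a\log N\rfloor$ with $a$ close to $a^*$. For (S), (\ref{eq:signs}) then turns an estimator of $G$ into an estimator of $\bJ^*$. For both teachers it therefore suffices to show that w.h.p.\ $\bJ^*$ does not maximize the likelihood.

\subsection*{A switch that increases the likelihood}
Fix a teacher for which Theorem \ref{thm:local} holds with $k=8$. Choose greedily two families $\mathcal M_1,\mathcal M_2$, each of $n=N^{1-\mathcal O(\delta)}$ oriented edges with non-exceptional endpoints, so that all $2n$ edges are at mutual distances greater than $\delta\log N$. After a gauge transformation, which preserves $\mathcal J$, all these edges are positive. In an aligned snapshot, the joint law of any four of them is within a factor $1+\mathcal O(\delta)$ of $P^{\otimes4}$. Over $M$ snapshots the factor is $N^{\mathcal O(\delta)}$.

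For $xy\in\mathcal M_1$ and $x'y'\in\mathcal M_2$, let $\bJ'\in\mathcal J$ be obtained by replacing these edges with the positive edges $xy'$ and $x'y$. Put
\[
\Delta=s_xs_{y'}+s_{x'}s_y-s_xs_y-s_{x'}s_{y'},\qquad\text{so that}\qquad
e^{K\Delta}=\frac{P(s_x,s_{y'})P(s_{x'},s_y)}{P(s_x,s_y)P(s_{x'},s_{y'})}.
\]
Then $Z(\bJ')/Z(\bJ^*)=\langle e^{K\Delta}\rangle=1+\mathcal O(\delta)$. The log-likelihood of $\bJ'$ minus that of $\bJ^*$ is therefore
\begin{equation}\label{eq:LLR}
K\sum_\mu\Delta(\bs^{(\mu)})+\mathcal O(\delta M).
\end{equation}

Let $Q_\sigma\propto e^{\sigma K\Delta}\,P\otimes P$. At $\sigma=1/2$ the normalizing constant is $\Tr T^4$, and the symmetry $s_y\leftrightarrow s_{y'}$ shows that $\Delta$ has mean zero. So the relative entropy is $D(Q_{1/2}\|P\otimes P)=2/a^*$. Fix $Q=Q_\sigma$ with $\sigma$ slightly larger than $1/2$, so that
\[
g:=\E_Q\Delta>0,\qquad aD(Q\|P\otimes P)<2 .
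\]
The two edges have the same marginal $Q'$ under $Q$. Relative entropy with respect to a product measure is superadditive, so $aD(Q'\|P)<1$.

Choose an empirical distribution of $M$ points within $\mathcal O(1/M)$ of $Q$. Let $X$ count the pairs in $\mathcal M_1\times\mathcal M_2$ whose aligned data have exactly this empirical distribution. For independent edges, a given pair does so with probability $q=N^{-aD(Q\|P\otimes P)+o(1)}$. Its two edges have the required marginal distributions with probabilities $q_1,q_2=N^{-aD(Q'\|P)+o(1)}$. By exchangeability of the snapshots, two pairs that share their edge in $\mathcal M_i$ both count with probability $q^2/q_i$. Hence, for small $\delta$,
\[
\frac{\E X^2}{(\E X)^2}\le N^{\mathcal O(\delta)}\Big(1+\frac1{nq_1}+\frac1{nq_2}+\frac1{n^2q}\Big)\le N^{\mathcal O(\delta)} .
\]
Let $\Xi$ be the maximum of $\sum_\mu\Delta(\bs^{(\mu)})$ over all pairs. We have shown that
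\[
\Pr(\Xi\ge3gM/4)\ge\Pr(X>0)\ge N^{-\mathcal O(\delta)}.
\]

Changing one snapshot changes $\Xi$ by at most $8$. By McDiarmid's inequality,
\[
\Pr(|\Xi-\E\Xi|\ge gM/4)\le2e^{-g^2M/512}.
\]
For small $\delta$, the last two bounds force $\E\Xi\ge gM/2$. So $\Xi\ge gM/4$ w.h.p., and (\ref{eq:LLR}) is positive for some pair. \qed

\medskip\noindent\emph{Remark.} For (F) with $u=0$, one can instead take $n$ well separated paths $x,y,x',y'$ and reorder one of them as $x,x',y,y'$. The normalizing constant at $\sigma=1/2$ is now $\frac{1+\theta}2+\frac{1-\theta}2(1-\theta^2)$, and the second-moment ratio is at most $N^{\mathcal O(\delta)}(1+1/(nq))$. The same argument rules out recovery for $a<-1/\log(1-\theta^2(1-\theta)/2)$. At $\theta=1/2$ this gives the value quoted in Section \ref{sec:summary}.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We give the bounds for $M=a\log N$; they only improve for larger $M$. Put $\epsilon=a/a^*-1>0$. By (\ref{eq:astar}),
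\begin{equation}\label{eq:step}
Nz^{2M}\le N(\Tr T^4)^{M/2}=N^{-\epsilon}.
\end{equation}
Fix an integer $L$ with $\epsilon(L-1)\ge3$. Fix a teacher for which Theorem \ref{thm:local} holds with $k=2L+1$. Constants in $\mathcal O(\delta)$ may now depend on $L$, and $\delta$ is again chosen last.

\subsection*{Reduction to short trails}
Suppose that some $\bJ'\ne\bJ^*$ does at least as well as $\bJ^*$ in (\ref{eq:lin}). By (\ref{eq:signs}) in case (S), we may assume that its graph $G'$ differs from $G$. Both graphs are $c$-regular, so their symmetric difference splits into closed alternating trails of $G$. One of them, say $x_0,\dots,x_{2n}=x_0$ with $n\ge2$, satisfies
\[
\sum_{i=1}^n\big(\varepsilon_{f_i}\hat C_{f_i}-\varepsilon_{e_i}\hat C_{e_i}\big)\ge0,
\]
where the $f_i$ carry their signs in $\bJ'$. Define the scores
\[
X_i=\sum_{\mu=1}^M\log\frac{W_{f_i}(\tilde\bs^{(\mu)})}{W_{e_i}(\tilde\bs^{(\mu)})}.
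\]
We have $\log W(s,s')=\frac K2ss'-\frac u2(s+s')+\text{const}$. The one-spin terms cancel around the closed trail, so $\sum_{i\le n}X_i\ge0$. Restart the trail just after an index at which the partial sums are smallest. Then
\begin{equation}\label{eq:prefix}
X_1+\dots+X_j\ge0\qquad\text{for every }j\le n.
\end{equation}

Let $n'=\min(n,L)$, and let $U$ be given by Theorem \ref{thm:local} for $S=\{x_0,\dots,x_{2n'}\}$. For $0\le j\le n'$, let $U_j$ be the union of the components of $U$ that meet $\{x_0,\dots,x_{2j}\}$. Let $r_j$ be the number of its tree components. The graph $H_j=U_j\cup\{f_1,\dots,f_j\}$ is connected, and
\[
\rk H_j=1+j-r_j .
\]
This rank is at most $1$ at $j=0$, and it increases by $0$ or $1$ at each step. Stop at the first $j$ with $\rk H_j=2$, or at $j=n'$ if there is none. The stopped trail is of one of three kinds:
\begin{enumerate}
\item[(I)] $\rk H_j=2$ and $r_j=j-1$;
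\item[(II)] $j=L$, $\rk H_j\le1$ and $r_j\le L+1$;
\item[(III)] $j=n<L$, the trail is closed, and $\rk H_j\le1$.
\end{enumerate}

Theorem \ref{thm:loop} applies to the stopped trail in $U_j$. To check its hypothesis, note that $e_1,\dots,e_j$ all lie in $U_{j-1}$, and that $\rk H_{j-1}\le1$. If $U_{j-1}$ has a cycle, it is the only cycle of $H_{j-1}$. Then $f_1,\dots,f_{j-1}$ are bridges of $H_{j-1}$, so the $e_i$ lie in distinct components of $U$. At most one of them is on the cycle.

\subsection*{The union bound}
Consider all signed trails that can arise as stopped trails of a given kind, with given $j$ and $r_j=r$. This collection depends only on the teacher. The vertices of such a trail consist of $r$ groups of diameter at most $\delta\log N$, together with exceptional vertices. So the collection has at most $N^{r+\mathcal O(\delta)}$ members.

For each member, the function $\prod_{i\le j}W_{f_i}/W_{e_i}$ lies between positive constants that do not depend on $\delta$. By Theorem \ref{thm:local}, its mean in an aligned snapshot is at most $(1+\mathcal O(\delta))B$, where $B$ is computed in $U_j$. Markov's inequality gives
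\[
\Pr(X_1+\dots+X_j\ge0)\le N^{\mathcal O(\delta)}B^M .
\]
It remains to show that $N^rB^M$ is at most a negative power of $N$ that does not depend on $\delta$.

For kind (I), Theorem \ref{thm:loop} and (\ref{eq:step}) give
\[
N^{j-1}B^M\le(Nz^{2M})^{j-1}\Big(\frac{1+0.9\,t^2}{1+t^2}\Big)^M\le\Big(\frac{1+0.9\,t^2}{1+t^2}\Big)^{a\log N}.
\]
For kind (II), they give
\[
N^{L+1}B^M\le N^2(Nz^{2M})^{L-1}\le N^{-1}.
\]
For kind (III), the closed trail is a nonempty even edge set in a graph of rank at most one. It is therefore the unique cycle of $H_n$. Hence $U_n$ is a forest and $r=n$. In (\ref{eq:ratio}) all other edges average to $1$, and
\[
B=z^{2n}(1\pm t^{2n})\le\Tr T^{2n}\le(\Tr T^4)^{n/2},
\]
where the last inequality uses $n\ge2$. By (\ref{eq:step}), $N^nB^M\le N^{-\epsilon n}$.

There are boundedly many pairs $(j,r)$. For small $\delta$, therefore, w.h.p.\ no stopped trail satisfies (\ref{eq:prefix}), and no such $\bJ'$ exists. \qed

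\end{document}
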